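# Limits of Rounding and Rayleigh Quotient Minimization in the Extended Tensor-Train Format with Shared Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one can compute in the Shared-Factor Extended Tensor Train (SF-ETT) format. For tensors of order $d\ge2$, its SVD-based rounding was known to be quasi-optimal with a constant of order $d$. We prove that the best constant valid for any number of shared modes is exactly $\sqrt{2d-1}$ if the factors are truncated first. If the cores are truncated first, it is strictly larger, and its square lies between $2.40d-1.41$ and $3.45d-2$. We then consider Rayleigh quotient minimization, with all modes shared, for Kronecker sums whose symmetric summands have a simple zero eigenvalue and all other eigenvalues in $[1,\kappa]$. Rounding the exact ground state solves this problem within a factor $\kappa$. Unless P = NP, no polynomial-time algorithm achieves $\kappa-\varepsilon$ for fixed $\kappa>1$ and $\varepsilon>0$, even with arbitrary TT-ranks and a shared rank enlarged by any constant factor.

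## 1 Introduction

Computations with low-rank tensors usually combine an SVD-based truncation with a local optimization method. The truncation comes with an error bound, and the optimization is expected to improve on it. Molozhavenko and Rakhuba (2025) built both tools for the SF-ETT format, in which a Tucker core is stored as a tensor train (TT) and several Tucker factors coincide. They proved that their truncation, SF-ETT-SVD, is quasi-optimal with the constant
$$C(d)=\sqrt d+\sqrt d\sqrt{d-1}+\sqrt{d-1}.$$
They also proposed a Riemannian eigensolver and tested it on the Laplace and Henon–Heiles operators.

This raises two questions. The first is how far $C(d)$ can be lowered. SF-ETT-SVD has two stages that can be run in either order, and the bound $C(d)$ does not distinguish between the orders.

The second is what an eigensolver can guarantee in this format. The Laplace operator is a Kronecker sum of identical matrices, so its ground state is represented exactly with one shared vector. If the summands differ, the ground state still has rank one, and the problem remains trivial without sharing. With sharing, all modes compete for one subspace. One can always round the exact ground state, and we ask whether any efficient method has a better guarantee.

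**Contributions.** For the Frobenius norm, we show that truncating the factors first has the exact worst-case constant $\sqrt{2d-1}$ (Theorem 2). The opposite order, which is used in the rounding algorithm of Molozhavenko and Rakhuba, also has a constant of order $\sqrt d$. However, it is worse for every $d\ge2$, by a factor that stays bounded away from one (Theorem 3). The upper bounds hold for any number of shared modes. The examples share all modes.

For Kronecker sums with all modes shared, we determine the polynomial-time approximation threshold, assuming P ≠ NP. Let the summands have a simple zero eigenvalue and the rest of their spectra in $[1,\kappa]$. Then SF-ETT-SVD of the ground state attains the factor $\kappa$ (Proposition 5), and every smaller constant factor is NP-hard to attain (Theorem 6). Here the order, the mode size and the rank are part of the input. Thus, in the worst case, no polynomial-time eigensolver improves on plain rounding.

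The ground states in Theorem 6 are far from the format. For ground states arbitrarily close to it, we prove hardness within $c\kappa$ for large $\kappa$, where $c>0$ is an absolute constant (Theorem 7). Without the spectral assumption, the problem is already hard for shared rank two (Proposition 8).

**Outline.** Section 2 reviews earlier results, and Section 3 fixes the notation. Section 4 treats the two rounding maps. Section 5 is concerned with the eigenvalue problem. One longer estimate is placed in Appendix A.

## 2 Related work

The constants $\sqrt d$ for the higher-order SVD (HOSVD), $\sqrt{d-1}$ for TT-SVD and $\sqrt{2d-3}$ for the hierarchical SVD are classical (De Lathauwer et al. 2000; Oseledets 2011; Grasedyck 2010). Different orders of sequential truncation are analyzed by Hackbusch (2012). The shared version of HOSVD is due to Peshekhonov et al. (2024). Our upper bound in Theorem 2 follows the standard argument for nested projections.

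The closest lower bound is that of Fahrbach and Ghadiri (2025), who proved that $\sqrt d$ is tight for HOSVD and its sequential variant. We borrow their idea of adding an orthogonal elementary tensor that is slightly heavier than the components it displaces. Our examples make one such tensor mislead all TT truncations and the shared truncation at once. Whether other polynomial-time algorithms have better Frobenius constants is asked by Amsel et al. (2026, Problem 6.1); see also Colbrook and Stepaniants (2026). We do not address that question.

Best rank-one approximation is NP-hard (Hillar and Lim 2013), and hardness results are known for TT ground states of interacting Hamiltonians (Eisert 2006; Schuch et al. 2008). Our operators have no interactions, so the difficulty comes only from sharing. The resulting problem is to choose one reduced basis for a family of eigenproblems. In that setting, the SVD of eigenvector snapshots is a standard method (Horger et al. 2017), and energy criteria are an alternative (Cancès et al. 2023). We know of no earlier approximation threshold for the energy criterion.

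Label Cover has been used for other subspace problems by Guruswami et al. (2016). Theorem 7 passes through a weighted low-rank approximation problem, a class shown to be NP-hard by Gillis and Glineur (2011). Proposition 8 is related to the rank minimization results of Peeters (1996).

## 3 Preliminaries

### 3.1 Matricizations and unfoldings

All tensors are real and have order $d\ge2$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The matricization $\mathcal X_{(j)}$ has mode $j$ as its row index. The unfolding $\mathcal X^{<k>}$ has modes $1,\dots,k$ as its row index. We set
$$G_j(\mathcal X)=\mathcal X_{(j)}\mathcal X_{(j)}^\top .$$
A matrix $T_j$ applied to a tensor acts in mode $j$, so that $\langle\mathcal X,T_j\mathcal X\rangle=\operatorname{tr}(T_jG_j(\mathcal X))$.

### 3.2 The SF-ETT format

Let the last $d_s$ modes be shared, and put $d_t=d-d_s$. Fix a rank tuple
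$$\mathbf r=(r^{tt}_1,\dots,r^{tt}_{d-1},r^t_1,\dots,r^t_{d_t},r^t_s).$$
We call orthogonal projectors $P_1,\dots,P_d$ *admissible* if $\operatorname{rank}P_j\le r_j^t$ for $j\le d_t$, and the remaining ones coincide and have rank at most $r_s^t$. We write $Q_j=I-P_j$ and $\Pi=P_1\cdots P_d$.

The set $\mathcal M_{\mathbf r}$ of tensors of SF-ETT rank at most $\mathbf r$ consists of all $\mathcal Y$ such that $\operatorname{rank}\mathcal Y^{<k>}\le r_k^{tt}$ for every $k$ and $\Pi\mathcal Y=\mathcal Y$ for some admissible family. The shared rank of $\mathcal Y$ is the rank of
$$G(\mathcal Y)=\sum_{j>d_t}G_j(\mathcal Y).$$
These descriptions follow from Theorem 1 of Molozhavenko and Rakhuba (2025).

### 3.3 Two rounding maps

*SF-HOSVD* maps $\mathcal X$ to $\Pi\mathcal X$. Here $P_j$ projects onto the leading eigenvectors of $G_j(\mathcal X)$ for $j\le d_t$, and onto those of $G(\mathcal X)$ for $j>d_t$. This family minimizes $\sum_j\|Q_j\mathcal X\|^2$ over all admissible families.

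*TT-SVD* starts from $\mathcal X_0=\mathcal X$ and defines $\mathcal X_k^{<k>}$ as the truncated SVD of $\mathcal X_{k-1}^{<k>}$ of rank $r_k^{tt}$. It returns $\mathcal Z=\mathcal X_{d-1}$, whose TT-ranks are at most $r^{tt}_k$. Put $\mathcal D_k=\mathcal X_{k-1}-\mathcal X_k$. For every $\mathcal Y$ with TT-ranks at most $r_k^{tt}$,
$$\|\mathcal X-\mathcal Z\|^2=\sum_k\|\mathcal D_k\|^2\le(d-1)\|\mathcal X-\mathcal Y\|^2 \tag{1}$$
(Oseledets 2011). All our arguments also apply to the reverse sweep.

The *factors-first* map is SF-HOSVD followed by TT-SVD. It is the map defined in Theorem 2 of Molozhavenko and Rakhuba (2025). The *cores-first* map is TT-SVD followed by SF-HOSVD, and it is their Algorithm 1. Let $C_{\mathrm f}(d)$ and $C_{\mathrm c}(d)$ be the least constants for which the respective output $\hat{\mathcal X}$ satisfies
$$\|\mathcal X-\hat{\mathcal X}\|\le C\inf_{\mathcal Y\in\mathcal M_{\mathbf r}}\|\mathcal X-\mathcal Y\|$$
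for all $d_s$, mode sizes, ranks and tensors.

## 4 Quasi-optimality of SF-ETT rounding

We first record an orthogonality property of TT-SVD and describe the blocks from which both examples are built.

**Lemma 1.** *If $T$ acts only on modes $1,\dots,k$, or only on modes $k+1,\dots,d$, then $\langle\mathcal D_k,T\mathcal X_k\rangle=0$. Consequently, $G_j(\mathcal Z)\preceq G_j(\mathcal X)$ for every $j$.*

*Proof.* The matrices $\mathcal D_k^{<k>}$ and $\mathcal X_k^{<k>}$ have orthogonal row spaces and orthogonal column spaces. This gives the first claim. Applying it to operators on mode $j$ yields $G_j(\mathcal X_{k-1})=G_j(\mathcal X_k)+G_j(\mathcal D_k)$. ∎

### 4.1 Building blocks

In the examples $d_s=d$. The symbol $\oplus$ denotes a sum of tensors supported on disjoint sets of coordinates, with the same set used in every mode. The matrix $G$ and all unfoldings of such a sum are block diagonal. Hence ranks add, and singular values are pooled.

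Fix $\tau>1$. The first block is
$$\mathcal E=\tau\,e_1\otimes e_2\otimes\dots\otimes e_d\in(\mathbb R^d)^{\otimes d}.$$
Each of its unfoldings has the single nonzero singular value $\tau$, and $G(\mathcal E)=\tau^2I_d$.

Every other block has its own two coordinates, with basis vectors $p,q$. For a $2\times2$ matrix $B$ and $1\le k\le d-1$, let
$$\mathcal Y_k(B)=p^{\otimes(k-1)}\otimes B\otimes p^{\otimes(d-k-1)} .$$
Its $k$-th unfolding has the singular values of $B$. Every other unfolding has rank one and singular value $\|B\|$. Moreover,
$$G(\mathcal Y_k(B))=BB^\top+B^\top B+(d-2)\|B\|^2pp^\top .$$

For $0<s\le1/2$, put $c=\sqrt{1-s^2}$, $\sigma=1/(\sqrt2s)$ and
$$B_s=\sigma(cp+sq)(cp-sq)^\top .$$
The off-diagonal terms of $G$ cancel, so
$$G(\mathcal Y_k(B_s))=\operatorname{diag}(d\sigma^2-1,\;1),\qquad d\sigma^2-1\ge3 . \tag{2}$$
Removing the coordinate $q$ turns this block into $\sigma c^2p^{\otimes d}$, where $\sigma c^2\ge3\sqrt2/4>1$. The squared error of this removal is
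$$\sigma^2(1-c^4)=1-s^2/2. \tag{3}$$

### 4.2 Factors first

**Theorem 2.** *For every $d\ge2$, we have $C_{\mathrm f}(d)=\sqrt{2d-1}$.*

*Proof.* Let $\mathcal Y\in\mathcal M_{\mathbf r}$ and $\epsilon=\|\mathcal X-\mathcal Y\|$. Choose an admissible family with $Q_j^*\mathcal Y=0$ for all $j$. Then
$$\sum_j\|Q_j^*\mathcal X\|^2\le d\epsilon^2. \tag{4}$$
The family selected by SF-HOSVD satisfies the same bound. Since $I-\Pi\preceq\sum_jQ_j$, we get $\|\mathcal X-\Pi\mathcal X\|^2\le d\epsilon^2$.

The TT-ranks of $\Pi\mathcal Y$ do not exceed those of $\mathcal Y$, and $\|\Pi\mathcal X-\Pi\mathcal Y\|\le\epsilon$. By (1), $\|\Pi\mathcal X-\hat{\mathcal X}\|^2\le(d-1)\epsilon^2$. Lemma 1 shows that $\hat{\mathcal X}$ lies in the range of $\Pi$. The two errors are therefore orthogonal, and $C_{\mathrm f}(d)^2\le2d-1$.

For the lower bound, let $B'=2pq^\top+qp^\top$ and
$$\mathcal X=\mathcal E\oplus\bigoplus_{i=1}^{d}\mathcal Y_1(B_s)\oplus\bigoplus_{k=1}^{d-1}\mathcal Y_k(B').$$
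Take $\mathbf r$ to be the SF-ETT rank of $\mathcal X-\mathcal E$. The best error is then at most $\tau$. The tensor $\mathcal X$ exceeds the shared rank by $d$ and each TT-rank by one.

We have $G(\mathcal Y_k(B'))\succeq5I$. By (2), the $d$ smallest eigenvalues of $G(\mathcal X)$ equal one, and all others are larger. So SF-HOSVD removes $q$ from each of the $d$ copies of $\mathcal Y_1(B_s)$. This changes no TT-rank.

At step $k$ of TT-SVD, the smallest nonzero singular value is one. It is simple and belongs to $\mathcal Y_k(B')$. This step replaces $B'$ by $2pq^\top$ and changes no rank at the other cuts. By (3), the total squared error is $d(1-s^2/2)+d-1$. Now let $s\to0$ and $\tau\to1$. ∎

### 4.3 Cores first

In the opposite order, the errors of the two stages need not be orthogonal. They can reinforce each other at every cut.

**Theorem 3.** *For every $d\ge2$,*
$$\frac{15+3\sqrt2}{8}\,(d-1)+1\;\le\;C_{\mathrm c}(d)^2\;\le\;\frac{31}{9}\,d-2 .$$
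*In particular, $C_{\mathrm c}(d)>C_{\mathrm f}(d)$.*

*Proof.* The upper bound is proved in Appendix A. For the lower bound, put
$$B''=B_{1/2}-\tfrac14\,(p-\sqrt3q)(p+\sqrt3q)^\top .$$
The two terms have orthogonal row spaces and orthogonal column spaces. Thus $B''$ has singular values $\sqrt2$ and $1$, and its best rank-one approximation is $B_{1/2}$. Let
$$\mathcal X=\mathcal E\oplus\mathcal Y_1(B_s)\oplus\bigoplus_{k=1}^{d-1}\mathcal Y_k(B''),$$
and again let $\mathbf r$ be the SF-ETT rank of $\mathcal X-\mathcal E$. The best error is at most $\tau$, and $r_s^t=2d$.

As in the previous proof, step $k$ of TT-SVD discards the singular value one of $\mathcal Y_k(B'')$. After the sweep, every $B''$ has become $B_{1/2}$. By (2), SF-HOSVD then keeps the $d$ coordinates of $\mathcal E$ and the $d$ vectors $p$.

Each $\mathcal Y_k(B'')$ therefore ends as $\omega p^{\otimes d}$ with $\omega=3\sqrt2/4$. Since $\|B''\|^2=3$ and $p^\top B''p=\omega-\frac14$, the squared error of this block is
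$$3-2\omega\left(\omega-\tfrac14\right)+\omega^2=\frac{15+3\sqrt2}{8}>2.405 .$$
The block $\mathcal Y_1(B_s)$ contributes $1-s^2/2$. Let $s\to0$ and $\tau\to1$. ∎

**Remark 1.** Both maps satisfy the bound $C(d)$, as stated in Remark 1 of Molozhavenko and Rakhuba (2025). Theorems 2 and 3 show that their optimal constants nevertheless differ. Neither example relies on a tie at a truncation threshold.

## 5 Eigenvalue problem for Kronecker sums

From now on, all $d$ modes have size $n$ and are shared. Given symmetric $n\times n$ matrices $H_1,\dots,H_d$, we consider
$$H=\sum_{j=1}^dI\otimes\dots\otimes H_j\otimes\dots\otimes I,\qquad R(\mathcal X)=\frac{\langle\mathcal X,H\mathcal X\rangle}{\|\mathcal X\|^2}.$$
Let $\Lambda_r(H)$ be the infimum of $R$ over nonzero tensors of shared rank at most $r$.

We write $H\in\mathcal H_\kappa$ if every $H_j$ has a simple zero eigenvalue, with unit eigenvector $x_j$, and all its other eigenvalues lie in $[1,\kappa]$. Summands with simple smallest eigenvalues can always be brought to this form by shifts and one common scaling. Then $\kappa$ is the largest spectral width divided by the smallest gap. For $H\in\mathcal H_\kappa$, the ground state is $x_1\otimes\dots\otimes x_d$, and $R$ is the eigenvalue error.

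### 5.1 Rounding the ground state

**Lemma 4.** *For $r\ge1$,*
$$\Lambda_r(H)=\min_{1\le\dim U\le r}\ \sum_{j=1}^d\ \min_{u\in U,\ \|u\|=1}u^\top H_ju .$$
*The minimum is attained by an elementary tensor, so it does not depend on the permitted TT-ranks.*

*Proof.* For a unit tensor $\mathcal X\in U^{\otimes d}$, we have $R(\mathcal X)=\sum_j\operatorname{tr}(H_jG_j(\mathcal X))$. Each $G_j(\mathcal X)$ is positive semidefinite, has trace one and has its range in $U$. Hence the $j$-th term is at least the corresponding inner minimum. The tensor product of the inner minimizers gives equality. ∎

Applied to the ground state, both versions of SF-ETT-SVD return $Px_1\otimes\dots\otimes Px_d$. Here $P$ projects onto $r$ leading eigenvectors of $\sum_jx_jx_j^\top$. If some $Px_j$ vanishes, we replace it by any nonzero vector in the range of $P$. Call the result $\hat{\mathcal X}$. Computing it takes $d+1$ symmetric eigendecompositions of size $n$.

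**Proposition 5.** *If $H\in\mathcal H_\kappa$, then $R(\hat{\mathcal X})\le\kappa\,\Lambda_r(H)$.*

*Proof.* Let $P^*$ project onto an optimal subspace in Lemma 4. We have
$$I-x_jx_j^\top\preceq H_j\preceq\kappa(I-x_jx_j^\top).$$
Using these inequalities and the choice of $P$, we obtain
$$R(\hat{\mathcal X})\le\kappa\sum_j(1-\|Px_j\|^2)\le\kappa\sum_j(1-\|P^*x_j\|^2)\le\kappa\Lambda_r(H).\qquad∎$$

### 5.2 Optimality of the factor $\kappa$

The procedure above uses only the ground states of the summands. One might expect to gain by using the rest of their spectra. The next theorem excludes this in the worst case.

**Theorem 6.** *Fix a rational $\kappa>1$, a number $0<\varepsilon<\kappa-1$ and an integer $\ell\ge1$. Given $r$ and the rational summands of an operator $H\in\mathcal H_\kappa$, it is NP-hard to distinguish*
$$\Lambda_r(H)\le d\qquad\text{from}\qquad\Lambda_{\ell r}(H)>(\kappa-\varepsilon)d .$$
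*Hence, unless P = NP, no polynomial-time algorithm always returns a nonzero SF-ETT tensor $\mathcal X$ of shared rank at most $\ell r$ with $R(\mathcal X)\le(\kappa-\varepsilon)\Lambda_r(H)$, whatever TT-ranks it uses.*

We use the hardness of Label Cover (Arora et al. 1998; Raz 1998) in its regular form (Feige 1998). An instance is a simple bipartite graph on $\mathsf A\cup\mathsf B$, together with a map $\pi_{iv}\colon[a]\to[b]$ for each edge $iv$, where $i\in\mathsf A$ and $v\in\mathsf B$. All vertices of $\mathsf A$ have degree $g$, and all vertices of $\mathsf B$ have the same positive degree. Labels $\alpha_i\in[a]$ and $\beta_v\in[b]$ satisfy the edge $iv$ if $\pi_{iv}(\alpha_i)=\beta_v$.

For every $\eta>0$, there are constants $a,b,g$ for which it is NP-hard to distinguish two cases. In the first, some labeling satisfies all edges. In the second, every labeling satisfies at most a fraction $\eta$ of them.

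*Proof.* **Construction.** Let $m$ be a constant, chosen below. Introduce coordinates $(v,\beta,t)\in\mathsf B\times[b]\times[m]$. For $i\in\mathsf A$ and $\alpha\in[a]$, define
$$S_{i\alpha}=\{(v,\pi_{iv}(\alpha),t)\;:\;v\sim i,\ t\in[m]\},\qquad|S_{i\alpha}|=gm .$$
We create one mode for each tuple $j=(i,\sigma_1,\dots,\sigma_a)$, where $\sigma_\alpha$ has entries $\pm1$ on $S_{i\alpha}$ and is zero elsewhere. Thus $d=|\mathsf A|\,2^{agm}$. Each mode $j$ also receives one new coordinate, with basis vector $x_j$, so $n=|\mathsf B|bm+d$.

Let $L_j=\operatorname{span}(\sigma_1,\dots,\sigma_a)$, let $P_{L_j}$ be its orthogonal projector, and set
$$H_j=\kappa(I-x_jx_j^\top)-(\kappa-1)P_{L_j},\qquad r=|\mathsf B|\,m .$$
Since $x_j\perp L_j$, the spectrum of $H_j$ lies in $\{0,1,\kappa\}$, and zero is simple. The matrices are rational and can be computed in polynomial time.

**Satisfiable instances.** Take a labeling that satisfies all edges. Let $U$ be spanned by the $r$ coordinates $(v,\beta_v,t)$. For every mode $j=(i,\sigma_1,\dots,\sigma_a)$, the subspace $U$ contains $\sigma_{\alpha_i}$. This is an eigenvector of $H_j$ with eigenvalue one, so $\Lambda_r(H)\le d$ by Lemma 4.

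**Unsatisfiable instances.** Suppose every labeling satisfies at most a fraction $\eta$ of the edges. Let $P$ project onto any subspace $U$ of dimension at most $\ell r$. Put
$$\theta_j=\|P_{L_j}P\|_2^2=\max_{w\in L_j,\ \|w\|=1}w^\top Pw .$$
Every unit vector $u\in U$ satisfies
$$u^\top H_ju\ge\kappa\,(1-\|Px_j\|^2-\theta_j). \tag{5}$$
The vectors $x_j$ are orthonormal, and $|\mathsf B|\le g|\mathsf A|$. Therefore
$$\frac1d\sum_j\|Px_j\|^2\le\frac{\ell r}d\le\ell gm\,2^{-agm}. \tag{6}$$

To bound the average of $\theta_j$, we reduce to the diagonal of $P$. Let $p_{v\beta}\in[0,1]$ be the average of the diagonal entries of $P$ at $(v,\beta,t)$ over $t\in[m]$. Then $\sum_{v,\beta}p_{v\beta}\le\ell|\mathsf B|$. Define
$$q_{i\alpha}=\frac1g\sum_{v\sim i}p_{v,\pi_{iv}(\alpha)},\qquad\bar q=\frac1{|\mathsf A|}\sum_i\max_\alpha q_{i\alpha}.$$

Fix $i$, draw all signs independently and uniformly, and put $F=[\sigma_1\ \cdots\ \sigma_a]/\sqrt{gm}$. Then
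$$\mathbb E\,F^\top F=I,\qquad\mathbb E\,F^\top PF=\operatorname{diag}(q_{i1},\dots,q_{ia}).$$
Let $T$ be either $I$ or $P$. Every $gm\times gm$ submatrix of $T$ has squared Frobenius norm at most $gm$. The variance of $\sigma_\alpha^\top T\sigma_{\alpha'}$ is at most twice the squared norm of the submatrix indexed by $S_{i\alpha}\times S_{i\alpha'}$. It follows that
$$\mathbb E\,\|F^\top TF-\mathbb E\,F^\top TF\|^2\le\frac{2a^2}{m}.$$

Let $0<\zeta\le1/2$. By Markov's inequality, both deviations have norm at most $\zeta$, except with probability at most $4a^2/(m\zeta^2)$. In that event,
$$F^\top F\succeq\tfrac12I,\qquad F^\top PF\preceq\big(\max_\alpha q_{i\alpha}+\zeta\big)I ,$$
and so $\theta_j\le2(\max_\alpha q_{i\alpha}+\zeta)$. Since $\theta_j\le1$ always holds, averaging gives
$$\frac1d\sum_j\theta_j\le2\bar q+2\zeta+\frac{4a^2}{m\zeta^2}. \tag{7}$$

Next we turn the numbers $p_{v\beta}$ into a labeling. Let $h=\sqrt{\ell/\eta}$, and call $v$ *heavy* if $\sum_\beta p_{v\beta}>h$. At most a fraction $\ell/h$ of $\mathsf B$ is heavy. By regularity, heavy vertices meet at most the same fraction of the edges.

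Label each $i$ by a maximizer of $q_{i\alpha}$. Label each non-heavy $v$ at random, so that $\beta$ has probability at least $p_{v\beta}/h$. Label heavy vertices arbitrarily. The expected fraction of satisfied edges is at least $(\bar q-\ell/h)/h$, and it cannot exceed $\eta$. Hence
$$\bar q\le h\eta+\ell/h=2\sqrt{\ell\eta}. \tag{8}$$

Combining (5)–(8) with Lemma 4, we get
$$\frac{\Lambda_{\ell r}(H)}{\kappa d}\ge1-4\sqrt{\ell\eta}-2\zeta-\frac{4a^2}{m\zeta^2}-\ell gm\,2^{-agm}.$$
Choose $\eta$ and $\zeta$ so small that $4\sqrt{\ell\eta}+2\zeta<\varepsilon/(2\kappa)$. This fixes $a,b,g$. Then choose $m$ so large that the last two terms sum to less than $\varepsilon/(2\kappa)$. This proves the gap.

Finally, the Rayleigh quotient of a tensor given by rational cores and a rational factor is computable in polynomial time by contraction. An algorithm as in the statement would therefore distinguish the two cases. ∎

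### 5.3 Ground states close to the format

In Theorem 6 the vectors $x_j$ are orthogonal, so the ground state is poorly approximated in the format. We now show that the linear dependence on $\kappa$ persists when it is approximated well.

We use the following result of Petrank (1994). There is a constant $0<c_0<1$ such that, given a graph with $m$ edges and an integer $k$, it is NP-hard to distinguish two cases. In the first, some $k$ vertices cover all edges. In the second, every set of $k$ vertices misses at least $c_0m$ edges.

The second case has a consequence for subspaces. Let $P$ be an orthogonal projector of rank $k$ on the space indexed by the vertices. For an edge $f$, let $P_f$ be its $2\times2$ principal submatrix on the endpoints. There is a random $k$-set $S$ with $\Pr(T\subseteq S)=\det P_{T,T}$ for every vertex set $T$ (Lyons 2003). By inclusion–exclusion, $S$ misses $f$ with probability $\det(I-P_f)\le1-\|P_f\|_2$. Taking expectations in the second case gives
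$$\sum_f(1-\|P_f\|_2)\ge c_0m . \tag{9}$$

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\kappa>1/c$ and a number $\varepsilon>0$. Given $r$, a rational $t>0$ and the rational summands of $H\in\mathcal H_\kappa$, it is NP-hard to distinguish $\Lambda_r(H)\le t$ from $\Lambda_r(H)\ge c\kappa t$. This holds even if the unit ground state lies within distance $\varepsilon$ of a tensor of shared rank one.*

*Proof.* Take $c=c_0/4$ and $\mu=\kappa/2$. Let the graph have $N$ vertices. For an edge $f=\{i,j\}$, define
$$\xi_f=\frac{e_i+e_j}2,\qquad w_f=\frac{e_i-e_j}{\sqrt2},\qquad M_f=\mu I-(\mu-1)w_fw_f^\top ,$$
and write $|y|_f^2=y^\top M_fy$. Choose a rational $\delta>0$, of inverse polynomial size, such that
$$\delta\,(1+\sqrt{\kappa m})\le\min(\varepsilon,\tfrac12).$$

Each edge gives two modes. Their summands are the quadratic forms
$$(z,y)\mapsto|y\mp\delta z\xi_f|_f^2\qquad\text{on }\mathbb R\oplus\mathbb R^N .$$
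Put $r=k+1$ and $t=m\delta^2$.

Each summand equals $C^\top M_fC$ with $C=[\mp\delta\xi_f\ \ I]$, and $I\preceq CC^\top\preceq2I$. Hence its kernel is spanned by $(1,\pm\delta\xi_f)$, and its other eigenvalues lie in $[1,\kappa]$. The squared inner product of the unit ground state with $(1,0)^{\otimes 2m}$ is $(1+\delta^2/2)^{-2m}\ge1-m\delta^2$. So the ground state is within $\delta\sqrt m\le\varepsilon$ of a multiple of that tensor.

Suppose $S$ is a vertex cover of size $k$, and take $U=\mathbb R\oplus\mathbb R^S$. For each edge $f$, choose an endpoint $i\in S$ and use the vectors $(1,\pm\delta e_i)$. Each has Rayleigh quotient at most $\delta^2|e_i-\xi_f|_f^2=\delta^2/2$. Thus $\Lambda_r(H)\le t$.

Now suppose the second case holds. We may assume $\Lambda_r(H)<\kappa t$, since otherwise there is nothing to prove. Let $U$ be optimal in Lemma 4. Each unit minimizer $(z,y)\in U$ satisfies $\|y\mp\delta z\xi_f\|^2\le\kappa m\delta^2$. Hence $\|y\|\le1/2$ and $z^2\ge1/2$. In particular, the subspace $V=\{y:(0,y)\in U\}$ has dimension at most $k$.

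Rescale the two minimizers of the edge $f$ to $(1,y_+)$ and $(1,y_-)$. Then $y_f=(y_+-y_-)/(2\delta)$ belongs to $V$. By convexity, the two modes contribute at least
$$\tfrac12\left(|y_+-\delta\xi_f|_f^2+|y_-+\delta\xi_f|_f^2\right)\ge\delta^2\,|y_f-\xi_f|_f^2 .$$

Let $P$ project onto a $k$-dimensional subspace containing $V$. Since $M_f\succeq\mu(I-w_fw_f^\top)$, the quantity $|y_f-\xi_f|_f^2$ is at least $\mu$ times the squared distance from $y_f$ to the line $\xi_f+\mathbb Rw_f$. Every point $x$ of this line is supported on $f$ and has $\|x\|^2\ge1/2$. Therefore
$$\|x-y_f\|^2\ge\|x\|^2-x^\top Px\ge\tfrac12(1-\|P_f\|_2).$$
Summing over the edges and applying (9), we obtain $\Lambda_r(H)\ge\delta^2\mu c_0m/2=c\kappa t$. ∎

**Remark 2.** Hardness also occurs for the discrete Laplacian plus an additive potential. For each edge $f=\{i,j\}$, take the summand
$$\operatorname{tridiag}(-1,2,-1)+W(I-e_ie_i^\top-e_je_j^\top),\qquad W>0 .$$
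A vertex cover of size $k$ gives $\Lambda_k\le2m$. In the second case, (9) gives $\Lambda_k\ge c_0Wm$. Since $W$ is arbitrary, $\Lambda_k$ is NP-hard to approximate within any constant factor on this class.

### 5.4 Shared rank two

By Lemma 4, $\Lambda_1(H)$ is the smallest eigenvalue of $\sum_jH_j$. The next rank is already hard if multiple zero eigenvalues are allowed.

**Proposition 8.** *For summands that are rational orthogonal projectors, it is NP-hard to decide whether $\Lambda_2(H)=0$. Hence, unless P = NP, $\Lambda_2(H)$ has no polynomial-time approximation within any finite factor on this class.*

*Proof.* We reduce from Partition (Garey and Johnson 1979). Given $a\in\mathbb Z^m$, it asks whether $W=a^\perp$ contains a vector with entries $\pm1$. In $\mathbb R^m\oplus\mathbb R^m$, consider the subspaces
$$W\oplus0,\qquad0\oplus W,\qquad\{(y,y')\,:\,y=y'\},\qquad\{(y,y')\,:\,y_1=y_i',\ y_i=y_1'\}\quad(2\le i\le m).$$
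Let the summands be the orthogonal projectors with these kernels. By Lemma 4, $\Lambda_2(H)=0$ if and only if some subspace $U$ of dimension at most two meets each kernel nontrivially.

The first three conditions say exactly that $U=\{(\alpha x,\beta x):\alpha,\beta\in\mathbb R\}$ for a nonzero $x\in W$. The condition with index $i$ asks for a nonzero solution $(\alpha,\beta)$ of $\alpha x_1=\beta x_i$ and $\alpha x_i=\beta x_1$. Such a solution exists if and only if $x_i^2=x_1^2$. Thus $U$ exists exactly when $W$ contains a sign vector. ∎

## 6 Conclusion

The quasi-optimality constant of SF-ETT-SVD can be lowered to $\sqrt{2d-1}$, and no further, when the factors are truncated first. Truncating the cores first is strictly worse in the worst case. For Kronecker sums in $\mathcal H_\kappa$ with all modes shared, rounding the ground state attains the best constant factor available in polynomial time, unless P = NP. We have not determined the exact value of $C_{\mathrm c}(d)$, nor whether Theorem 7 holds with $c$ arbitrarily close to one.

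## Appendix A. Upper bound for the cores-first map

Let $\mathcal Y\in\mathcal M_{\mathbf r}$ and $\epsilon=\|\mathcal X-\mathcal Y\|$. Let $P_1,\dots,P_d$ be the family selected by SF-HOSVD for $\mathcal Z$, so that $\hat{\mathcal X}=\Pi\mathcal Z$. Put
$$\mathcal D=\sum_k\mathcal D_k,\qquad\Delta=\|\mathcal D\|^2,\qquad\mathcal S=(I-\Pi)\mathcal Z .$$
Then $\mathcal X-\hat{\mathcal X}=\mathcal D+\mathcal S$. By (1), $\Delta=\sum_k\|\mathcal D_k\|^2\le(d-1)\epsilon^2$. The optimality of the family, Lemma 1 and (4) give
$$\sum_j\|Q_j\mathcal Z\|^2\le\sum_j\|Q_j^*\mathcal Z\|^2\le\sum_j\|Q_j^*\mathcal X\|^2\le d\epsilon^2. \tag{10}$$
It remains to control $\langle\mathcal D,\mathcal S\rangle$. Define $A_k=P_1\cdots P_k$, $B_k=P_{k+1}\cdots P_d$, and
$$\mathcal J=\sum_k(I-A_k)B_k\mathcal D_k,\qquad\mathcal K=\sum_k(I-A_k)\mathcal D_k .$$
Both tensors are annihilated by $\Pi$.

**The tensor $\mathcal J$.** Step $l$ of TT-SVD is multiplication by a projector acting on the modes after $l$. Hence $\mathcal Z$, and each $\mathcal D_l$ with $l>k$, is obtained from $\mathcal X_k$ by an operator acting on the modes after $k$. By Lemma 1, the tensors $B_k\mathcal D_k$ are mutually orthogonal, and $\langle\mathcal D_k,\mathcal Z\rangle=\langle\mathcal D_k,B_k\mathcal Z\rangle=0$. Since $\mathcal J=(I-\Pi)\sum_kB_k\mathcal D_k$, we obtain
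$$\|\mathcal J\|^2\le\Delta,\qquad\langle\mathcal D,\mathcal S\rangle=\sum_k\langle\mathcal D_k,(B_k-\Pi)\mathcal Z\rangle=\langle\mathcal J,\mathcal S\rangle. \tag{11}$$

**The tensor $\mathcal K$.** We have $\mathcal Z=\mathcal X_k-\sum_{l>k}\mathcal D_l$ and $(I-A_l)(I-A_k)=I-A_k$ for $l>k$. Lemma 1 therefore gives
$$\langle\mathcal K,\mathcal S\rangle=\langle\mathcal K,\mathcal Z\rangle=-\sum_{k<l}\big\langle(I-A_k)\mathcal D_k,\,(I-A_l)\mathcal D_l\big\rangle .$$
Consequently,
$$2\langle\mathcal K,\mathcal S\rangle+\|\mathcal K\|^2=\sum_k\|(I-A_k)\mathcal D_k\|^2\le\Delta. \tag{12}$$

**Combining the estimates.** Split the range of $I-\Pi$ into two orthogonal parts. On the first, the operator $\sum_jQ_j$ equals one. On the second, it is at least two. We mark the components by subscripts 1 and 2. By (10),
$$\|\mathcal S_1\|^2+2\|\mathcal S_2\|^2\le d\epsilon^2 .$$
On the first part we have $I-A_k=(I-A_k)B_k$, so $\mathcal K_1=\mathcal J_1$. Also $2\langle\mathcal K_2,\mathcal S_2\rangle+\|\mathcal K_2\|^2\ge-\|\mathcal S_2\|^2$. Thus (11) and (12) imply
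$$0\le\Delta-\|\mathcal J_1\|^2-\|\mathcal J_2\|^2,\qquad0\le\Delta+\|\mathcal S_2\|^2-2\langle\mathcal J_1,\mathcal S_1\rangle-\|\mathcal J_1\|^2 .$$
Add $2/3$ of the first expression and $1/3$ of the second to $\|\mathcal D+\mathcal S\|^2=\Delta+\|\mathcal S\|^2+2\langle\mathcal J,\mathcal S\rangle$. Completing the squares, we get
$$\begin{aligned}
\|\mathcal X-\hat{\mathcal X}\|^2&\le2\Delta+\|\mathcal S_1\|^2+\tfrac43\|\mathcal S_2\|^2+\Big(\tfrac43\langle\mathcal J_1,\mathcal S_1\rangle-\|\mathcal J_1\|^2\Big)+\Big(2\langle\mathcal J_2,\mathcal S_2\rangle-\tfrac23\|\mathcal J_2\|^2\Big)\\
&\le2\Delta+\tfrac{13}9\|\mathcal S_1\|^2+\tfrac{17}6\|\mathcal S_2\|^2\\
&\le\Big(2(d-1)+\tfrac{13}9d\Big)\epsilon^2 .
\end{aligned}$$
The last step uses $17/6\le26/9$. Taking the infimum over $\mathcal Y$ gives $C_{\mathrm c}(d)^2\le\frac{31}9d-2$. ∎
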